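\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}
\biboptions{sort&compress}

\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\def\matt#1{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Distributed Optimization under Edge Agreements:\\ A Dichotomy for the Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Edge agreements replace consensus by one linear constraint for each pair of neighbors. This paper determines when they can be solved in time polynomial in the number $m$ of agents. Let the agreement matrices come from a fixed finite library. If their kernels generate a distributive lattice, the known saddle-point flow converges in polynomial time on every network. For every other library the spectral gap can be exponentially small, and redesigning the algorithm does not help. Every stable linear time-invariant algorithm with locally chosen gains, messages of bounded dimension and polynomial memory needs time $\exp(\Omega(m/\log^2 m))$, measured in iterations or in units of its fastest mode. The bound holds on planar networks of bounded degree, extends to smooth nonlinear algorithms, and is optimal for rational libraries up to the logarithmic factor.
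\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

Consensus underlies most algorithms for distributed optimization in multi-agent systems \cite{nedic2009,gharesifard2014,nedic2017}. One reason is that it scales well. The Laplacian of any connected graph on $m$ agents has a spectral gap of order at least $1/m^2$ \cite{fiedler1973}. Simple local rules therefore converge in polynomial time on every undirected network, and auxiliary variables make them faster still \cite{olshevsky2017}.

Lu and Mou \cite{lu2023} replaced consensus by \emph{edge agreements} $A_{ij}(\bs x_i-\bs x_j)=\bs b_{ij}$. They proved that a saddle-point flow minimizes a sum of local costs under these constraints, and later gave a discrete-time algorithm \cite{lu2024}. Constraints of the same kind occur in matrix-weighted consensus \cite{trinh2017,pan2026}, consensus with limited information \cite{zhu2023}, bearing-based localization \cite{zhao2016} and optimization over cellular sheaves \cite{hansen2019}. The paper \cite{lu2023} ends by suggesting that the rate analysis of consensus might carry over to edge agreements.

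This paper determines exactly when the polynomial guarantee carries over. Fix a finite library of agreement matrices. If their kernels generate a distributive lattice, the worst-case gap has order $1/m^2$ and the flow of \cite{lu2023} converges in polynomial time. Otherwise the worst-case gap is exponentially small (Theorem~\ref{thm:gap}). A small gap only condemns particular algorithms, since preconditioning or extra states might overcome it. The main result (Theorem~\ref{thm:all}) shows that they cannot: for a non-distributive library, \emph{every} stable, locally designed, linear time-invariant algorithm with messages of bounded dimension and polynomial memory needs time $\exp(\Omega(m/\log^2m))$. The costs in this bound are $\frac12\|\bs x_i-\bs u_i\|^2$ and the offsets are zero. The optimum is thus an orthogonal projection of the data and depends on them in a perfectly conditioned way.

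The closest work on the constraints is by Kyng and Zhang \cite{kyng2017}. They reduce general linear systems to two-commodity Laplacians, which correspond to one particular library of three directions in the plane. We take from them the idea that three directions can perform arithmetic. Their result is a reduction for centralized computation, and it neither classifies libraries nor bounds distributed convergence. The form of our classification follows dichotomy theorems for constraint satisfaction \cite{schaefer1978}.

On the side of algorithms, Olshevsky and Tsitsiklis \cite{olshevsky2010} proved an $\Omega(m^2)$ bound for smooth averaging rules with one scalar state, and asked what extra variables can gain. Other limits of local feedback are known for high-order consensus \cite{tegling2022}. Lower bounds for decentralized and affinely constrained optimization \cite{scaman2017,salim2022,yarmoshik2026} concern linear-span methods and are stated through condition numbers. Such arguments cannot give a superpolynomial bound here: with states in $\R^n$, a span method tuned to the instance finds the projection after at most $mn$ matrix multiplications.

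We use instead the fact that gains are chosen from local model information, a restriction studied in optimal control in \cite{langbort2010}. A correct algorithm turns out to test whether two halves of the network encode the same word. Equality is a classical hard problem of communication complexity \cite{kushilevitz1997}, and related questions have been studied for real-valued messages \cite{abelson1980}, stable adjustment processes \cite{jordan1987} and control systems \cite{wong2009}. In our setting the halves exchange real signals for an unlimited time, so counting bits gives nothing. The new step is to show that stability alone limits how quickly their characteristic polynomials can separate as the frequency decreases.

Section~\ref{sec:problem} states the problem and the class of algorithms. Section~\ref{sec:prelim} constructs the hard networks. Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:examples} gives examples.

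\textbf{\emph{Notations.}} The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the sum of absolute entries, and $\col\{\cdot\}$ is a column stack. The pseudoinverse of $L$ is $L^+$. The bracket $[\alpha=\beta]$ is $1$ if $\alpha=\beta$ and $0$ otherwise. Logarithms are natural unless a base is shown. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the library and on the radius $r$ defined below, and may change between occurrences.

\section{Problem Formulation} \label{sec:problem}

A \emph{library} $\mathcal A$ is a finite nonempty set of nonzero real matrices with $n$ columns and full row rank. An \emph{$\mathcal A$-network} is a connected simple undirected graph $\mathbb G=\{\mathcal V,\mathcal E\}$ on $\mathcal V=\{1,\dots,m\}$, $m\ge2$, with a matrix $A_{ij}=A_{ji}\in\mathcal A$ on each edge. Given offsets $\bs b_{ij}=-\bs b_{ji}$ for which the constraints can be met, the agents are to solve
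\begin{equation} \label{eq:problem}
\min_{\bs x_1,\dots,\bs x_m\in\R^n}\ f(\bs x)\triangleq\sum_{i=1}^m f_i(\bs x_i)
\qquad \text{s.t.}\quad A_{ij}(\bs x_i-\bs x_j)=\bs b_{ij},\ \ \forall (i,j)\in\mathcal E .
\end{equation}
Put $P_{ij}=A_{ij}^+A_{ij}$, and define the symmetric matrix $L$ by
\[
\bs x^\top L\bs x=\sum_{(i,j)\in\mathcal E}\|P_{ij}(\bs x_i-\bs x_j)\|^2 .
\]
We call the elements of $\ker L$ \emph{agreement states}. They are the feasible points for zero offsets. The \emph{gap} of the network is the least positive eigenvalue of $L$, and $\gamma_m$ is the least gap of an $\mathcal A$-network with $m$ agents. With $\tilde{\bs b}_i=\sum_{j:(i,j)\in\mathcal E}A_{ij}^+\bs b_{ij}$, the flow of \cite{lu2023} reads
\begin{equation} \label{eq:flow}
\dot{\bs x}=-\nabla f(\bs x)-L\bs\lambda-(L\bs x-\tilde{\bs b}),\qquad \dot{\bs\lambda}=L\bs x-\tilde{\bs b}.
\end{equation}

For lower bounds it suffices to consider the special case
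\begin{equation} \label{eq:special}
f_i(\bs x_i)=\tfrac12\|\bs x_i-\bs u_i\|^2,\qquad \bs b_{ij}=\bs 0,
\end{equation}
whose optimum is the orthogonal projection of $\bs u$ onto $\ker L$.

\begin{definition}[\textbf{Local Algorithm}] \label{def:local}
Let $\mathcal N_i^r$ be the set of agents within distance $r\ge1$ of agent $i$, including $i$. A local algorithm with radius $r$, message dimension $q\ge1$ and memory $\nu\ge m$ has the form
\begin{equation} \label{eq:local}
\dot{\bs z}_i=M_i\bs z_i+\sum_{j\in\mathcal N_i^r}B_{ij}\bs w_j,\qquad
\bs w_i=E_i\bs z_i\in\R^q,\qquad \bs z_i(0)=J_i\bs u_i,\qquad \bs x_i=D_i\bs z_i ,
\end{equation}
with $\sum_i\dim\bs z_i\le\nu$. The dimension of $\bs z_i$ and the real matrices $M_i,B_{ij},E_i,J_i,D_i$ are arbitrary functions of $\mathcal A$, $m$, $i$, and the edges incident to $\mathcal N_i^r$ together with their endpoint labels and agreement matrices. In discrete time, $\dot{\bs z}_i$ stands for $\bs z_i(t+1)-\bs z_i(t)$.
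\end{definition}

We write the closed loop as $\dot{\bs z}=M\bs z$. An algorithm is \emph{admissible} if the next two assumptions hold on every $\mathcal A$-network with $m$ agents.

\begin{assumption}[\textbf{Stability}] \label{as:stable}
No eigenvalue of $M$ has positive real part. In discrete time, no eigenvalue of $I+M$ has modulus greater than one.
\end{assumption}

\begin{assumption}[\textbf{Correctness}] \label{as:correct}
For every $\bs u$, the output $\bs x(t)$ tends to an agreement state $\bs x(\infty)$. If $\bs u$ is an agreement state, then $\bs x(\infty)=\bs u$.
\end{assumption}

Assumption~\ref{as:correct} is weaker than optimality for \eqref{eq:special}, so it also covers algorithms that seek edge agreement only.

Speed is measured in two ways, both in the worst case over networks with $m$ agents. The \emph{convergence time} $T$ is the least number such that
\[
\int_0^\infty\|\bs x(t)-\bs x(\infty)\|\,dt\le T\|\bs u\|\qquad\text{for all }\bs u,
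\]
with a sum in discrete time. In addition, let $0<\delta\le\Lambda$ be such that all nonzero eigenvalues of $M$ have modulus in $[\delta,\Lambda]$. Continuous time can be rescaled, so the meaningful quantities are $\Lambda T$ and $\Lambda/\delta$. In discrete time one may take $\Lambda=2$.

The \textbf{problem of interest} is to find all libraries for which these quantities can be made polynomial in $m$.

\begin{remark} \label{rem:class}
An agent may store $\bs u_i$ as a constant state. Hence \eqref{eq:flow}, applied to \eqref{eq:special} with $\bs x(0)=\bs u$ and $\bs\lambda(0)=\bs0$, is a local algorithm with $r=1$, $q=2n$ and $\nu=3mn$. Fixed-parameter ADMM, gradient tracking and momentum methods also have the form \eqref{eq:local}; compare \cite{sundararajan2018}. A discrete-time rule with period $\Pi$ takes this form when $q$ and $\nu$ are multiplied by $\Pi$, by keeping one copy of the state and message for each phase. Some restriction on algorithms is necessary, because agents that flood a description of the whole network can each solve the problem alone.
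\end{remark}

\section{Preliminary Results} \label{sec:prelim}

Let $\mathcal L$ be the smallest family of subspaces of $\R^n$ that contains $\ker A$ for all $A\in\mathcal A$ and is closed under sums and intersections.

\begin{definition}[\textbf{Distributive Library}]
The library is distributive if $X\cap(Y+Z)=(X\cap Y)+(X\cap Z)$ for all $X,Y,Z\in\mathcal L$.
\end{definition}

\begin{lemma} \label{lem:basis} \cite[Ch.~1, Prop.~7.1]{polishchuk2005}
Finitely many subspaces of $\R^n$ generate a distributive lattice if and only if $\R^n$ has a basis such that each of them is spanned by a subset of that basis.
\end{lemma}

For the rest of this section, $\mathcal A$ is not distributive. We first show that it can imitate the three lines
\[
\Delta_1=\R\col\{1,0\},\qquad \Delta_2=\R\col\{0,1\},\qquad \Delta_3=\R\col\{1,1\}.
\]

\begin{lemma} \label{lem:retract}
There are $U_1,U_2,U_3\in\mathcal L$ and linear maps $\iota:\R^2\to\R^n$ and $\psi:\R^n\to\R^2$ such that $\psi\iota=I_2$, $\iota(\Delta_a)\subseteq U_a$ and $\psi(U_a)\subseteq\Delta_a$ for $a=1,2,3$.
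\end{lemma}

\begin{proof}
Choose $U_1,U_2,U_3\in\mathcal L$ and $\bs v_3\in U_3\cap(U_1+U_2)$ with $\bs v_3\notin(U_3\cap U_1)+(U_3\cap U_2)$. Write $\bs v_3=\bs v_1+\bs v_2$ with $\bs v_1\in U_1$ and $\bs v_2\in U_2$. We have $\bs v_3\notin U_2+(U_3\cap U_1)$, since otherwise its summand in $U_2$ would also lie in $U_3$. So some linear functional $\psi_1$ vanishes on $U_2+(U_3\cap U_1)$ and has $\psi_1(\bs v_3)=1$.

Because $\psi_1$ vanishes on $U_3\cap U_1$, there is a linear functional $\psi_2$ that is zero on $U_1$ and equals $\psi_1$ on $U_3$. The map $\psi=\col\{\psi_1,\psi_2\}$ sends $U_a$ into $\Delta_a$ and $\bs v_3$ to $\col\{1,1\}$. It therefore sends $\bs v_1,\bs v_2$ to the standard basis. Take $\iota=\matt{\bs v_1&\bs v_2}$.
\end{proof}

The next lemma uses the familiar correspondence between series--parallel connections and sums and intersections of subspaces \cite{anderson1969}.

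\begin{lemma} \label{lem:link}
For each $U\in\mathcal L$ there is a planar $\mathcal A$-network with two nonadjacent terminals on its outer face, such that values at the terminals extend to an agreement state if and only if their difference lies in $U$.
\end{lemma}

\begin{proof}
For $U=\ker A$, take a path of two edges carrying $A$. Connecting two networks in series gives the sum of their subspaces, and connecting them in parallel gives the intersection. Both operations preserve the other properties.
\end{proof}

Fix such a network for each $U_a$ and call it an \emph{$a$-link}. Attach pendant paths to interior agents so that the three links have equally many agents. Fix also a linear rule for extending terminal values with difference in $U_a$ to the interior.

We now assemble links into a ladder with pairs of agents $(j^-,j^+)$, $j=0,\dots,N$. Give these agents positions $\bs y\in\R^2$, and put $\bs d_j=\bs y_{j^+}-\bs y_{j^-}$. Call the positions \emph{consistent} if the ends of every $a$-link differ by an element of $\Delta_a$. Lemmas~\ref{lem:retract} and \ref{lem:link} give two facts:
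\begin{itemize}
\item applying $\psi$ to an agreement state gives consistent positions;
\item applying $\iota$ to consistent positions, and extending over the links, gives an agreement state.
\end{itemize}

For $a\ne b$ let $\pi_{ab}$ be the projection onto $\Delta_a$ along $\Delta_b$. If a new agent is joined to $j^-$ by an $a$-link and to $j^+$ by a $b$-link, its unique consistent position is $\bs y_{j^-}+\pi_{ab}\bs d_j$. A \emph{step} attaches both agents of pair $j+1$ in this way. It multiplies $\bs d_j$ by a difference of two projections. We use three kinds of steps, with matrices
\[
R=\pi_{12}-\pi_{21}=\matt{1&0\\0&-1},\qquad
R_0=\pi_{12}-\pi_{31}=\matt{1&-1\\0&-1},\qquad
R_1=\pi_{32}-\pi_{21}=\matt{1&0\\1&-1}.
\]
Each is its own inverse, and
\[
Q_0\triangleq R_0R=\matt{1&1\\0&1},\qquad Q_1\triangleq R_1R=\matt{1&0\\1&1}.
\]

For a word $\alpha\in\{0,1\}^k$ put $Q_\alpha=Q_{\alpha_k}\cdots Q_{\alpha_1}$ and $\bs a_\alpha=Q_\alpha\col\{1,1\}$. These vectors form a level of the Calkin--Wilf tree \cite{calkin2000}. Their entries are positive and coprime. The position of the larger entry reveals $\alpha_k$, so by induction $\bs a_\alpha$ determines $\alpha$. Hence distinct words give nonparallel vectors.

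For $\alpha,\beta\in\{0,1\}^k$, let $\mathbb G_{\alpha\beta}$ be the ladder with the $N=4k+4r$ steps
\begin{equation} \label{eq:ladder}
R,R_{\alpha_1},\dots,R,R_{\alpha_k},\quad \underbrace{R,\dots,R}_{4r},\quad R_{\beta_k},R,\dots,R_{\beta_1},R,
\end{equation}
in this order. Add a $3$-link between $0^-$ and $0^+$, and a \emph{closing} $3$-link between $N^-$ and $N^+$. The $4r$ central steps form the \emph{buffer}.

Given a large $m$, take the largest $k$ for which this network has at most $m$ agents, so that $k\ge m/C$. Attach a pendant path at $N^-$ to reach exactly $m$ agents; states are extended to it by copying $\bs x_{N^-}$. Each pair and each link position receives a block of labels that does not depend on $\alpha,\beta$. The degrees are at most $C$. The network is planar, because each new pair can be drawn inside a face containing the previous pair, and then lies on a common face itself.

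Finally, let $j_*=2k+2r$ be the middle index, and define
\[
\varphi(\bs x)=\matt{1&1}\psi\big(\bs x_{j_*^+}-\bs x_{j_*^-}\big).
\]

\begin{lemma} \label{lem:ladder}
If $\alpha\ne\beta$, then $\varphi$ vanishes on all agreement states of $\mathbb G_{\alpha\beta}$. The network $\mathbb G_{\alpha\alpha}$ has an agreement state $\bs x^\alpha$ with $\varphi(\bs x^\alpha)=1$ and $\|\bs x^\alpha\|\le Cm^{3/2}$.
\end{lemma}

\begin{proof}
Without the closing link, consistent positions are parametrized by $\bs y_{0^-}$ and a scalar $\sigma$, and satisfy
\begin{equation} \label{eq:d}
\bs d_0=\sigma\col\{1,1\},\qquad \bs d_{j_*}=\sigma\bs a_\alpha,\qquad \bs d_N=\sigma Q_\beta^{-1}\bs a_\alpha .
\end{equation}
The closing link requires $\sigma\bs a_\alpha\in\R\bs a_\beta$. For $\alpha\neq\beta$ this forces $\sigma=0$, which proves the first claim.

For $\alpha=\beta$ take $\bs y_{0^-}=\bs0$ and $\sigma=1/\|\bs a_\alpha\|_1$. Up to the sign of its second entry, each $\bs d_j$ is $\sigma$ times the vector of a prefix of $\alpha$. So $\|\bs d_j\|_1\le1$, and every position has norm at most $Cm$. Apply $\iota$ and extend over the links.
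\end{proof}

\section{Main Results} \label{sec:main}

\subsection{The Dichotomy for the Spectral Gap}

\begin{theorem}[\textbf{Polynomial or Exponential}] \label{thm:gap}
Let $\mathcal A$ be a library.
\begin{enumerate}
\item[(i)] If $\mathcal A$ is distributive, then $c/m^2\le\gamma_m\le\pi^2/m^2$. Suppose also that each $f_i$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient, and let $\bs x^*$ solve \eqref{eq:problem}. Then on every $\mathcal A$-network the flow \eqref{eq:flow} with $\bs\lambda(0)=\bs0$ satisfies
\[
\|\bs x(t)-\bs x^*\|\le2e^{-c_1t/m^4}\big(\|\bs x(0)-\bs x^*\|+Cm^2\|\nabla f(\bs x^*)\|\big),
\]
where $c_1>0$ depends only on $\mathcal A$, $\mu$ and $\ell$.
\item[(ii)] If $\mathcal A$ is not distributive, then $\gamma_m\le e^{-cm}$ for all large $m$. If its matrices are rational, then also $\gamma_m\ge e^{-Cm}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use the basis of Lemma~\ref{lem:basis}, and let $\bs\xi^s\in\R^m$ collect the $s$-th coordinates of all agents. Let $L_s$ be the ordinary Laplacian of the edges whose kernel does not contain the $s$-th basis vector. Two positive semidefinite forms on $\R^n$ with the same kernel bound each other up to constants. Applying this on each edge gives
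\[
c\sum_{s=1}^n(\bs\xi^s)^\top L_s\bs\xi^s\le\bs x^\top L\bs x\le C\sum_{s=1}^n(\bs\xi^s)^\top L_s\bs\xi^s .
\]
A connected graph on $m'\ge2$ vertices has gap at least $2-2\cos(\pi/m')\ge4/m'^2$ \cite{fiedler1973}. Using this on each component of each $L_s$ yields $\bs x^\top L\bs x\ge cm^{-2}\dist(\bs x,\ker L)^2$. A path carrying a single matrix has gap $2-2\cos(\pi/m)\le\pi^2/m^2$.

Now let $\gamma\in(0,1]$ be a lower bound on the gap. Optimality gives $\nabla f(\bs x^*)\in\operatorname{image}L$, and feasibility gives $L\bs x^*=\tilde{\bs b}$. Put
\[
\bs e=\bs x-\bs x^*,\qquad \bs\eta=\bs\lambda+L^+\nabla f(\bs x^*),\qquad \bs g=\nabla f(\bs x)-\nabla f(\bs x^*).
\]
Then $\dot{\bs e}=-\bs g-L\bs\eta-L\bs e$ and $\dot{\bs\eta}=L\bs e$, and $\bs\eta$ stays in $\operatorname{image}L$. Let $a=(1+\ell)/\gamma$, $\theta=\min\{\mu,1\}/(2a^2)$, and
\[
W=\|\bs e\|^2+\|\bs\eta\|^2,\qquad V=\tfrac12W+\theta\,\bs e^\top L^+\bs\eta .
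\]
Since $\theta/\gamma\le1/2$, we have $W/4\le V\le3W/4$. Moreover,
\[
\dot V\le-\mu\|\bs e\|^2+\theta\big(a\|\bs e\|\|\bs\eta\|-\|\bs\eta\|^2+\|\bs e\|^2\big)
\le-\tfrac\mu4\|\bs e\|^2-\tfrac\theta2\|\bs\eta\|^2\le-\tfrac{2\theta}3V .
\]
Thus $\|\bs e(t)\|\le\sqrt{3W(0)}\,e^{-\theta t/3}$. The claim follows from $\|\bs\eta(0)\|\le\|\nabla f(\bs x^*)\|/\gamma$ with $\gamma=c/m^2$.

(ii) Let $\alpha=0101\cdots$, and let $\beta$ differ from $\alpha$ in its first letter only. Each of $Q_0Q_1$ and $Q_1Q_0$ at least doubles the entry sum of a positive vector, so $\|\bs a_\alpha\|_1\ge2^{k/2}$. Take $\sigma=1$ in \eqref{eq:d}, which gives $\bs d_N=Q_1^{-1}Q_0\col\{1,1\}=\col\{2,-1\}$.

Apply $\iota$ and extend over all links except the closing one, whose interior agents receive the value $\bs x_{N^-}$. The resulting state has $\bs x^\top L\bs x\le C$ and $\varphi(\bs x)\ge2^{k/2}$. By Lemma~\ref{lem:ladder}, $\dist(\bs x,\ker L)\ge c2^{k/2}$. So the gap of $\mathbb G_{\alpha\beta}$ is at most $C2^{-k}$.

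If the library is rational, scale it to have integer entries. On any network, let $S$ consist of a maximal independent set of rows of the constraints, say $\varrho\le mn$ rows. Then $L\succeq cS^\top S$, and the two matrices have the same kernel. The positive definite integer matrix $SS^\top$ has determinant at least $1$ and trace at most $C\varrho$. By the arithmetic--geometric mean inequality, its $\varrho-1$ largest eigenvalues have product at most $(2C)^{\varrho}$. Its least eigenvalue is therefore at least $(2C)^{-mn}$.
\end{proof}

\subsection{A Lower Bound for All Local Algorithms}

\begin{theorem}[\textbf{No Local Algorithm Is Fast}] \label{thm:all}
Let $\mathcal A$ be non-distributive and let $r\ge1$. There are $c>0$ and $m_0$ such that, for $m\ge m_0$, every admissible local algorithm of radius $r$, in continuous or discrete time, satisfies
\begin{equation} \label{eq:main}
\min\Big\{1+\Lambda T,\ \frac\Lambda\delta\Big\}\ \ge\ \Xi\triangleq\nu^{-3}\exp\Big(\frac{c\,m}{q^3\log^2\nu}\Big).
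\end{equation}
Suppose in addition that $\Gamma\ge1$ bounds the norms of all $B_{ij},E_i,J_i,D_i$ and of all transition matrices $e^{Mt}$, $t\ge0$, or $(I+M)^t$ in discrete time. Then, whatever the memory,
\begin{equation} \label{eq:robust}
1+T\ge\Gamma^{-6}m^{-4}e^{cm/q}.
\end{equation}
\end{theorem}

\begin{remark}
The bound \eqref{eq:main} assumes no symmetry, no bound on the gains and no bound on internal transients. For fixed $q$ and polynomial $\nu$ it is $\exp(\Omega(m/\log^2m))$. The flow $\dot{\bs x}=-L\bs x$, $\bs x(0)=\bs u$, solves \eqref{eq:special} with $\Lambda=m$, $\Gamma=1$, $\delta=\gamma_m$ and $T\le1/\gamma_m$. For rational libraries, Theorem~\ref{thm:gap}(ii) therefore shows that the exponent in \eqref{eq:main} is optimal up to a factor $O(\log^2m)$, and the exponent in \eqref{eq:robust} up to a constant factor.
\end{remark}

To prove Theorem~\ref{thm:all}, we study two linear systems joined by a few channels. The constants in the next three lemmas are absolute.

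\begin{definition}[\textbf{Cut}] \label{def:cut}
Let $\mathcal I$ be a finite nonempty set. A family of real matrices $M_{\alpha\beta}$, $\alpha,\beta\in\mathcal I$, has a cut of width $p\ge1$ if
\[
M_{\alpha\beta}=\matt{F_\alpha&B_\alpha\tilde E_\beta\\ \tilde B_\beta E_\alpha&\tilde F_\beta},
\]
where $F_\alpha,\tilde F_\beta$ are square and $E_\alpha,\tilde E_\beta$ have $p$ rows.
\end{definition}

First, a bounded table of determinants from such a family has few essentially different rows. We use the following form of Warren's theorem \cite{warren1968}, \cite[Thm.~6.2.1]{matousek2002}: if $N_0\ge d\ge2$, then at most $N_0$ real polynomials of degree at most $D$ in $d$ variables realize at most $(50DN_0/d)^d$ patterns of the signs $-,0,+$.

\begin{lemma} \label{lem:cover}
Let $M_{\alpha\beta}$ have a cut of width $p$. Suppose that $Z_{\alpha\beta}=\rho_\alpha\tilde\rho_\beta\det M_{\alpha\beta}$, with real $\rho_\alpha,\tilde\rho_\beta$, satisfies $|Z_{\alpha\beta}|\le3$ for all $\alpha,\beta$. For $0<\epsilon\le1$, the set $\mathcal I$ can be partitioned into at most $\exp\big(Cp^2(p+\log\frac1\epsilon)\big)$ classes such that $|Z_{\alpha\beta}-Z_{\hat\alpha\beta}|\le\epsilon$ for all $\beta$ whenever $\alpha,\hat\alpha$ are in the same class.
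\end{lemma}

\begin{proof}
Perturb the matrices $F_\alpha,\tilde F_\beta$ to make them invertible, changing each entry of $Z$ by at most $\epsilon/4$. It suffices to reach accuracy $\epsilon/2$ for the new table, whose entries lie in $[-4,4]$. Schur complementation gives
\begin{equation} \label{eq:schur}
Z_{\alpha\beta}=t_\alpha\tilde t_\beta\det(I_p-S_\alpha\tilde S_\beta),\qquad
S_\alpha=E_\alpha F_\alpha^{-1}B_\alpha,\qquad \tilde S_\beta=\tilde E_\beta\tilde F_\beta^{-1}\tilde B_\beta,
\end{equation}
with real $t_\alpha,\tilde t_\beta$. By the Cauchy--Binet formula, this determinant is a signed sum of at most $4^p$ products of a minor of $S_\alpha$ and a minor of $\tilde S_\beta$. So $Z$ has rank at most $4^p$.

We may assume $Z\ne0$. Among the nonsingular submatrices of $Z$ of maximal order, choose one with the largest absolute determinant, and let $\mathcal B$ be its set of columns. By Cramer's rule, every column of $Z$ is a combination of the columns in $\mathcal B$ with coefficients in $[-1,1]$. It is therefore enough to reach accuracy $\eta=4^{-p}\epsilon/2$ on the columns in $\mathcal B$.

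Classify $\alpha$ by the signs of $Z_{\alpha\beta}-j\eta$, for $\beta\in\mathcal B$ and integers $|j|\le4/\eta$. This gives accuracy $\eta$. By \eqref{eq:schur}, these are the signs of at most $17\cdot16^p/\epsilon$ polynomials of degree at most $p+1$ in the $p^2+1$ variables $(t_\alpha,S_\alpha)$. Warren's theorem bounds the number of classes as claimed.
\end{proof}

Second, let $\chi_{\alpha\beta}(s)=\det(sI-M_{\alpha\beta})$. If no eigenvalue has positive real part, then $\chi_{\alpha\beta}(s)>0$ for $s>0$. To each quadruple $(\alpha,\hat\alpha,\beta,\hat\beta)$ we then attach the real function
\begin{equation} \label{eq:h}
h(\zeta)=\log\frac{\chi_{\alpha\beta}(e^\zeta)\,\chi_{\hat\alpha\hat\beta}(e^\zeta)}{\chi_{\alpha\hat\beta}(e^\zeta)\,\chi_{\hat\alpha\beta}(e^\zeta)},\qquad\zeta\in\R .
\end{equation}
It is small at high frequencies. The next lemma keeps it small down to a prescribed frequency by discarding indices. Stability prevents $h$ from growing much over a short interval, and Lemma~\ref{lem:cover} then removes the growth.

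\begin{lemma} \label{lem:descent}
Let $M_{\alpha\beta}$ have a cut of width $p$ and orders at most $\nu$, where $\nu\ge3$. Suppose all eigenvalues $\omega$ satisfy $\operatorname{Re}\omega\le0$ and $|\omega|\le1$. For each $s_*\in(0,1]$ there is a nonempty $\mathcal J\subseteq\mathcal I$ with
\[
\log\frac{|\mathcal I|}{|\mathcal J|}\le Cp^3\log^2\nu\,\log\frac\nu{s_*},
\]
such that every quadruple from $\mathcal J$ has $|h|\le1/32$ at both $\log s_*$ and $\log s_*+1$.
\end{lemma}

\begin{proof}
The derivative of $h$ is a sum of at most $4\nu$ terms, one for each eigenvalue of the four matrices:
\begin{equation} \label{eq:hprime}
h'(\zeta)=\sum\pm\frac{e^\zeta}{e^\zeta-\omega}.
\end{equation}
It is holomorphic for $|\operatorname{Im}\zeta|<\pi/2$. For $|\operatorname{Im}\zeta|\le1$ we have $|e^\zeta-\omega|\ge\operatorname{Re}e^\zeta\ge|e^\zeta|/2$, and so $|h'|\le8\nu$. Cauchy's estimate on unit discs gives
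\begin{equation} \label{eq:cauchy}
|h^{(K)}(\zeta)|\le8\nu\,(K-1)!\qquad\text{for all }\zeta\in\R,\ K\ge1 .
\end{equation}
Set
\[
K=\lceil\log_2(16\nu)\rceil,\qquad \epsilon=2^{-K-1},\qquad \zeta_j=\log s_*+\frac j{2K},\qquad j_0=\Big\lceil2K\log\frac{128\nu^2}{s_*}\Big\rceil .
\]
Note that $1/(64\nu)<\epsilon\le1/(32\nu)$. We construct sets $\mathcal I=\mathcal J_{j_0}\supseteq\dots\supseteq\mathcal J_0$ such that
\begin{equation} \label{eq:invariant}
|h(\zeta_i)|\le\epsilon\qquad\text{for all }i\ge j\text{ and all quadruples from }\mathcal J_j .
\end{equation}

For $s>0$ we have $0\le\log|1-\omega/s|\le1/s$. The order of $M_{\alpha\beta}$ is a function of $\alpha$ plus a function of $\beta$, so the leading powers of $s$ cancel in \eqref{eq:h}. Hence $|h(\log s)|\le2\nu/s$, which proves \eqref{eq:invariant} for $j=j_0$.

Suppose \eqref{eq:invariant} holds for some $j\ge1$. By the mean value theorem for finite differences and \eqref{eq:cauchy},
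\[
\Big|\sum_{i=0}^K(-1)^i\binom Ki h(\zeta_{j-1+i})\Big|\le\frac{8\nu\,(K-1)!}{(2K)^K}\le\frac{8\nu}{2^K}\le\frac12 .
\]
Every quadruple from $\mathcal J_j$ therefore has $|h(\zeta_{j-1})|\le2^K\epsilon+1/2=1$. Fix $o\in\mathcal J_j$, and consider at $s=e^{\zeta_{j-1}}$ the table
\begin{equation} \label{eq:Z}
Z_{\alpha\beta}=\frac{\chi_{\alpha\beta}(s)\,\chi_{oo}(s)}{\chi_{\alpha o}(s)\,\chi_{o\beta}(s)},
\end{equation}
with $\alpha,\beta\in\mathcal J_j$. Its entries lie in $[1/e,e]$, and the family $sI-M_{\alpha\beta}$ has a cut of width $p$. Apply Lemma~\ref{lem:cover} with accuracy $\epsilon/6$, and let $\mathcal J_{j-1}$ be the largest class. For $\alpha,\hat\alpha$ in this class and any $\beta\in\mathcal J_j$, we get $|\log Z_{\alpha\beta}-\log Z_{\hat\alpha\beta}|\le e\epsilon/6\le\epsilon/2$. The value $h(\zeta_{j-1})$ is the difference of two such differences. So \eqref{eq:invariant} holds for $j-1$.

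There are $j_0\le C\log\nu\,\log(\nu/s_*)$ steps, and each lowers $\log|\mathcal J_j|$ by at most $Cp^3\log\nu$. Take $\mathcal J=\mathcal J_0$ and use \eqref{eq:invariant} with $i=0$ and $i=2K$.
\end{proof}

Third, we add inputs and outputs. Given real vectors $\bs c_\alpha,\bs g_\alpha,\tilde{\bs g}_\beta$ whose sizes match the blocks, put
\[
G_{\alpha\beta}(s)=s\matt{\bs c_\alpha^\top&\bs0}(sI-M_{\alpha\beta})^{-1}\col\{\bs g_\alpha,\tilde{\bs g}_\beta\}.
\]
We say that the family \emph{tests equality at $s>0$} if $|G_{\alpha\beta}(s)-[\alpha=\beta]|\le1/10$ for all $\alpha,\beta\in\mathcal I$.

\begin{lemma} \label{lem:equality}
Let $M_{\alpha\beta}$ have a cut of width $p$ and orders at most $\nu$, where $\nu\ge3$. Suppose all eigenvalues satisfy $\operatorname{Re}\omega\le0$ and $|\omega|\le\Lambda$. Then
\begin{equation} \label{eq:equality}
\log|\mathcal I|\le Cp^3\log^2\nu\,\log\frac{\nu\Lambda}{s_*}
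\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] The family tests equality at $s_*\in(0,\Lambda]$.
\item[(b)] The family tests equality at all sufficiently small $s$, all nonzero eigenvalues have modulus at least $\delta\in(0,\Lambda]$, and $s_*=\delta/(100\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Dividing $M_{\alpha\beta}$ and $s$ by $\Lambda$ leaves $G_{\alpha\beta}$ unchanged, so assume $\Lambda=1$. Take $\mathcal J$ from Lemma~\ref{lem:descent}. We claim that there is an $s$ at which the family tests equality and $|h(\log s)|\le0.15$ for all quadruples from $\mathcal J$. In case (a), take $s=s_*$.

In case (b), the zero eigenvalues contribute an integer $\kappa$ to \eqref{eq:hprime}. For real $\zeta$, the other eigenvalues satisfy $|e^\zeta-\omega|\ge|\omega|\ge\delta$. Thus
\[
\int_{-\infty}^{\log s_*+1}|h'(\zeta)-\kappa|\,d\zeta\le\frac{4\nu e s_*}\delta<0.11 .
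\]
Integrating over $[\log s_*,\log s_*+1]$ gives $|\kappa|\le1/16+0.11<1$, so $\kappa=0$. Hence $|h(\zeta)|\le1/32+0.11<0.15$ for all $\zeta\le\log s_*$, and any sufficiently small $s$ will do.

Fix such an $s$ and an index $o\in\mathcal J$. Define $Z$ by \eqref{eq:Z}, and put $Y_{\alpha\beta}=Z_{\alpha\beta}G_{\alpha\beta}(s)$ for $\alpha,\beta\in\mathcal J$. The diagonal entries of $Y$ lie in $[0.77,1.3]$, and the others have modulus at most $0.12$. So any two distinct rows differ by more than $1/2$ in some entry. On the other hand,
\[
\chi_{\alpha\beta}(s)\,G_{\alpha\beta}(s)=-s\det
\matt{0&\bs c_\alpha^\top&\bs 0\\ \bs g_\alpha&sI-F_\alpha&-B_\alpha\tilde E_\beta\\ \tilde{\bs g}_\beta&-\tilde B_\beta E_\alpha&sI-\tilde F_\beta}.
\]
Group the first two block rows and the first two block columns. The lower left block becomes $\matt{\tilde{\bs g}_\beta&-\tilde B_\beta}\operatorname{diag}\{1,E_\alpha\}$, so these bordered matrices have a cut of width $p+1$. Apply Lemma~\ref{lem:cover} to $Y$ with $\epsilon=1/2$. All classes are singletons, and therefore $\log|\mathcal J|\le Cp^3$. Together with Lemma~\ref{lem:descent}, this gives \eqref{eq:equality}.
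\end{proof}

We can now return to the networks of Section~\ref{sec:prelim}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:all}}]
Run the algorithm on $\mathbb G_{\alpha\beta}$ for $\alpha,\beta\in\mathcal I=\{0,1\}^k$. Call an agent \emph{left} if it belongs to one of the pairs $0,\dots,j_*$ or to a link between agents of those pairs. Call it \emph{right} otherwise.

The buffer extends $2r$ steps to each side of pair $j_*$. By Definition~\ref{def:local}, the matrices of left agents therefore depend only on $\alpha$, and those of right agents only on $\beta$. The agents within distance $r$ of the other side form a fixed set of size at most $C$. Stacking their messages on each side, and padding with zeros, shows that the closed-loop matrices $M_{\alpha\beta}$ have a cut of width $p\le Cq$. By Assumption~\ref{as:stable}, their eigenvalues have nonpositive real parts in both time models.

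Let the data $\bs u$ equal $\bs x^\alpha$ on the left agents and $\bs x^\beta$ on the right agents, so $\|\bs u\|\le Cm^{3/2}$. Then $\bs z(0)=\col\{\bs g_\alpha,\tilde{\bs g}_\beta\}$ and $\varphi(\bs x(t))=\matt{\bs c_\alpha^\top&\bs0}\bs z(t)$, with the indicated dependence on $\alpha$ and $\beta$. Assumption~\ref{as:correct} and Lemma~\ref{lem:ladder} give $\varphi(\bs x(\infty))=[\alpha=\beta]$. We will use only that
\begin{equation} \label{eq:limit}
|\varphi(\bs x(\infty))-[\alpha=\beta]|\le1/20 .
\end{equation}
For $s>0$, the value $G_{\alpha\beta}(s)$ is the weighted time average
\[
s\int_0^\infty e^{-st}\varphi(\bs x(t))\,dt\qquad\text{or}\qquad s\sum_{t\ge0}(1+s)^{-t-1}\varphi(\bs x(t)).
\]
It tends to $\varphi(\bs x(\infty))$ as $s\to0$. It also differs from that limit by at most $C_1sm^{3/2}T$, for a constant $C_1\ge1$. We may assume $T<\infty$ in the bounds that involve $T$.

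The family thus tests equality at $s_*=\Lambda/\big(20C_1m^{3/2}(1+\Lambda T)\big)$. For large $m$ we have $\nu\Lambda/s_*\le\nu^3(1+\Lambda T)$, because $\nu\ge m$. Since $\log|\mathcal I|\ge cm$, Lemma~\ref{lem:equality}(a) gives $1+\Lambda T\ge\Xi$. Likewise, Lemma~\ref{lem:equality}(b) and $100\nu^2\le\nu^3$ give $\Lambda/\delta\ge\Xi$. This proves \eqref{eq:main}.

For \eqref{eq:robust}, take $s=1/\big(20C_1m^{3/2}(1+T)\big)$, at which the family tests equality. Averaging the transition matrices as above gives $\|s(sI-M_{\alpha\beta})^{-1}\|\le\Gamma$. Define
\[
\col\{\bs z^\alpha,\tilde{\bs z}^\alpha\}=s(sI-M_{\alpha\alpha})^{-1}\col\{\bs g_\alpha,\tilde{\bs g}_\alpha\},\qquad
\bs w^\alpha=\col\{E_\alpha\bs z^\alpha,\tilde E_\alpha\tilde{\bs z}^\alpha\}\in\R^{2p}.
\]
The $2^k$ vectors $\bs w^\alpha$ have norm at most $C\Gamma^3m^{3/2}$. Comparing volumes, we find $\alpha\ne\beta$ with $\|\bs w^\alpha-\bs w^\beta\|\le C\Gamma^3m^{3/2}2^{-k/(2p)}$. For this pair,
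\[
(sI-M_{\alpha\beta})\matt{\bs z^\alpha\\ \tilde{\bs z}^\beta}-s\matt{\bs g_\alpha\\ \tilde{\bs g}_\beta}
=\matt{B_\alpha(\tilde E_\alpha\tilde{\bs z}^\alpha-\tilde E_\beta\tilde{\bs z}^\beta)\\ \tilde B_\beta(E_\beta\bs z^\beta-E_\alpha\bs z^\alpha)} .
\]
Multiply on the left by $\matt{\bs c_\alpha^\top&\bs0}(sI-M_{\alpha\beta})^{-1}$. The norms of $\bs c_\alpha$, $B_\alpha$ and $\tilde B_\beta$ are at most $C\Gamma$, so
\[
\tfrac45\le|G_{\alpha\alpha}(s)-G_{\alpha\beta}(s)|\le C\Gamma^6m^{3/2}2^{-k/(2p)}/s .
\]
Substituting the value of $s$ gives \eqref{eq:robust} for large $m$.
\end{proof}

The two theorems solve the problem of interest.

\begin{corollary}[\textbf{Characterization}] \label{cor:iff}
The following are equivalent.
\begin{enumerate}
\item[(a)] The library is distributive.
\item[(b)] The inverse gap $1/\gamma_m$ is bounded by a polynomial in $m$.
\item[(c)] For some fixed radius and all large $m$, there are admissible local algorithms with $q\log\nu=o(m^{1/3})$ and with $\Lambda T$ bounded by a polynomial in $m$.
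\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:gap} shows that (a) implies (b). The flow $\dot{\bs x}=-L\bs x$ shows that (b) implies (c). If (a) fails and $q\log\nu=o(m^{1/3})$, then $\log\Xi/\log\nu=cm/(q\log\nu)^3-3\to\infty$. Since $\nu\ge m$, Theorem~\ref{thm:all} shows that (c) fails.
\end{proof}

\subsection{Smooth Nonlinear Algorithms}

Linearization extends the lower bound, as it does for averaging in \cite{olshevsky2010}.

\begin{corollary}[\textbf{Nonlinear Updates}] \label{cor:nonlinear}
Let $\mathcal A$ be non-distributive and $m\ge m_0$. Replace the update, message, initialization and output maps in \eqref{eq:local} by continuously differentiable maps that vanish at the origin and are chosen from the same local information. Suppose that on every $\mathcal A$-network with $m$ agents, the origin is Lyapunov stable and its Jacobian has spectral radius at most $\Lambda$. Suppose also that for all sufficiently small $\bs u$ and all $t\ge0$,
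\[
\|\bs x(t)-\bs x^*\|\le\Theta e^{-t/\tau}\|\bs u\|,
\]
where $\bs x^*$ is the optimum for \eqref{eq:special}. Then $1+\Lambda\Theta(\tau+1)\ge\Xi$.
\end{corollary}

\begin{proof}
The Jacobians of the four maps define a local algorithm. It satisfies Assumption~\ref{as:stable} by Lyapunov's first method. Fix $t$, replace $\bs u$ by $\epsilon\bs u$ in the error bound, divide by $\epsilon$, and let $\epsilon\to0$. Since $\bs x^*$ is linear in $\bs u$, the linearized algorithm obeys the same bound. So it is admissible with $T\le\Theta(\tau+1)$, and Theorem~\ref{thm:all} applies.
\end{proof}

\section{Examples} \label{sec:examples}

\subsection{Libraries That Behave Like Consensus}

Every library with at most two matrices is distributive. To obtain the basis in Lemma~\ref{lem:basis}, extend a basis of the intersection of the kernels to each kernel, and then to $\R^n$. This includes the relative-position formations of \cite{lu2023}, where $\mathcal A=\{I_2\}$. Libraries with nested kernels, and libraries whose matrices select coordinates, are distributive as well.

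A library of pairwise nonparallel row vectors is distributive exactly when the rows are linearly independent. Indeed, by Lemma~\ref{lem:basis}, each row must be a multiple of a different vector of one dual basis.

\subsection{Formations with Three Bearings}

The smallest non-distributive case is
\[
\mathcal A_3=\big\{\matt{0&1},\ \matt{1&0},\ \matt{1&-1}\big\},
\]
the library of \cite{kyng2017}. Each edge prescribes one of the lines $\Delta_1,\Delta_2,\Delta_3$ for the relative position of two agents. Links can now be single edges, with $\iota=\psi=I_2$.

Take the network in the proof of Theorem~\ref{thm:gap}(ii), without buffer or pendant path. It has $m=8k+2$ agents and degrees at most four. The test state has $\bs x^\top L\bs x=9/2$, and $\varphi(\bs x)$ is the Fibonacci number $\mathrm{Fib}_{k+3}$. Since $\varphi$ has norm $2$, the gap $\gamma$ is at most $18/\mathrm{Fib}_{k+3}^2$.

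For $m=202$ this gives $\gamma<1.8\times10^{-10}$, whereas consensus on any connected graph of that size has gap above $2.4\times10^{-4}$. For the costs \eqref{eq:special}, the flow \eqref{eq:flow} has modes solving $s^2+(1+\gamma)s+\gamma^2=0$. One of them has modulus at most $\gamma^2$, so its time constant exceeds $3\times10^{19}$.

The analysis in \cite{lu2023} assumes that the network is \emph{well-configured}, which means that the rows of all the constraints are linearly independent. Theorem~\ref{thm:gap}(i) does not need this assumption. Imposing it does not remove the lower bound either.

\begin{corollary}[\textbf{Well-Configured Networks}] \label{cor:wc}
For $\mathcal A_3$, Theorem~\ref{thm:all} remains true for algorithms that are only required to satisfy Assumption~\ref{as:stable} and solve \eqref{eq:special} on well-configured planar networks of degree at most four, with $T,\delta,\Lambda,\Gamma$ taken over these networks. The matrices of each agent may also depend on the whole graph, without its agreement matrices.
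\end{corollary}

\begin{proof}
Delete the closing edge of $\mathbb G_{\alpha\beta}$. Append one step with matrix $\pi_{32}-\pi_{31}$, which sends $\col\{a,b\}$ to $(a-b)\col\{1,1\}$. Then append $8k$ steps with product $(Q_1Q_0)^{2k}$. Choose $k\ge m/C$ and attach the pendant path at the last pair, as before. The graph does not depend on $\alpha,\beta$. Each agent after the first is joined to earlier agents by one edge, or by two edges with different directions. So the constraints are independent.

For $\alpha=\beta$, the state $\bs x^\alpha$ extends with $\bs d_j=\bs0$ on the new pairs, and its norm is still at most $Cm^{3/2}$. For $\alpha\ne\beta$, the integer vector $Q_\beta^{-1}\bs a_\alpha$ has unequal entries. By \eqref{eq:d}, the last pair of an agreement state then has $\|\bs d\|_1\ge2^{2k+1}|\sigma|$, while $|\varphi(\bs x)|=|\sigma|\|\bs a_\alpha\|_1\le2^{k+1}|\sigma|$. Hence $|\varphi(\bs x)|\le C2^{-k}\|\bs x\|$.

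The optimum satisfies $\|\bs x(\infty)\|\le\|\bs u\|\le Cm^{3/2}$. So \eqref{eq:limit} holds for large $m$, and the proof of Theorem~\ref{thm:all} applies unchanged.
\end{proof}

\section{Conclusion \& Discussion} \label{sec:conclusion}

This paper has classified finite libraries of edge agreements by their worst-case convergence time. Either one change of basis turns every constraint into consensus on some coordinates, and the time is polynomial, or it is nearly exponential for every stable local algorithm with short messages and polynomial memory. Within this class of algorithms, the designer's choice of agreement matrices decides whether a guarantee for all networks is possible.

The lower bound does not cover algorithms that exchange descriptions of the constraints, use gains computed from the whole instance, or follow arbitrary time-varying schedules. It is also a worst-case statement, and particular networks over a non-distributive library can be fast. It remains open whether the dependence on $\nu$ can be removed from \eqref{eq:main}, what message dimension first permits polynomial time, and which conditions on a network ensure a polynomial gap for every library.

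\end{document}
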